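\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{prop}[defi]{Proposition}

\begin{document}
\title{Complexity of the Griffin-Lim problem:\\ NP-hardness and the optimal running time of phase retrieval at every redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectrogram inversion asks for a signal whose Short Time Fourier transform has magnitudes as close as possible to given ones. The guarantees for the Griffin-Lim algorithm and its accelerated variants concern critical points, and one may hope that enough redundancy makes the global minimum accessible as well. We prove that no fixed redundancy does. For the Gaussian window, signal length $L$ and every redundancy $R>1$, it is NP-hard to tell whether given magnitudes are within relative distance $\exp(-L^{1-\delta})$ of a true spectrogram or at least $L^{-2}$ away from all spectrograms. We also determine the cost of a prescribed accuracy. The global minimum can be approached within $\epsilon$ in time $\exp(\epsilon^{-2+o(1)})$ times a polynomial, and under the Exponential Time Hypothesis the exponent $2$ is optimal, even for almost noiseless data. Finally, we treat exact data for a fixed hop size and a fixed number of channels.
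\end{abstract}

\section{Introduction}

In audio processing \cite{GLA} and in imaging \cite{Imag}, often only the magnitudes of a \emph{Short Time Fourier transform} (STFT) are available, and a matching signal has to be computed. Since the work of Griffin and Lim \cite{GLA}, this phase retrieval problem has been posed as a least squares problem for the magnitudes. It is treated by non-iterative methods such as \emph{Phase Gradient Heap Integration} \cite{PGHI}, or by the \emph{Griffin-Lim algorithm} and its fast and accelerated variants \cite{FGLA,AGLA}. For these two variants Nenov, Nguyen, Balazs and Bo\c{t} \cite{AGLA} gave conditions for convergence to a critical point. Algorithms are judged, however, by the value of the objective that they reach, and this value depends strongly on the redundancy of the transform \cite{MHM}. It is therefore natural to ask whether, above some redundancy, a fast method can be guaranteed to come close to the global minimum.

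The known recovery guarantees leave this question open. They use very small hop sizes together with assumptions on the signal \cite{JEH,BEB} or, for the Gaussian window, a connected spectrogram and a redundancy that grows with the desired accuracy \cite{JR}. The known hardness results concern other measurements, namely one-dimensional Fourier magnitudes with one prescribed sample \cite{SC,HX} and real frames with a single redundant vector \cite{FMNW}. They come from number problems such as subset sum and need exponentially high accuracy. We know of no earlier hardness result for the STFT at a given redundancy.

In this work we answer the question for the Gaussian window and every fixed redundancy larger than one. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time method approximates the minimum for signals of length $L$ within a factor $\exp(L^{1-\delta})$, and none reaches the relative error $L^{-\delta}$ on almost noiseless data (Theorem \ref{thm:main}). The time needed for the relative error $\epsilon$ is $\exp(\epsilon^{-2+o(1)})$ up to a polynomial factor, where the lower bound assumes the Exponential Time Hypothesis (Theorem \ref{thm:time}). In these two results the number of channels grows with $L$. If it is fixed, inverting exact spectrograms to high accuracy remains NP-hard, for the Gaussian and also for the Hann window (Theorem \ref{thm:fixed}).

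We start from the discovery of Alaifari and Wellershoff \cite{AW} and of Grohs and Liehr \cite{GL} that, for certain sums of shifted windows, lattice samples of the spectrogram do not change when the coefficients are conjugated. We localize this ambiguity, so that a spectrogram prescribes many phase differences up to their signs, as in Saxe's embedding problem \cite{Saxe}. The main difficulty is to exclude all other signals, since nothing is assumed about the unknown. For this we use a background signal whose transform has all its zeros on the sampling lattice. The bounds on the running time adapt Baker's shifting technique \cite{Baker} and Marx's use of short probabilistically checkable proofs for planar problems \cite{Marx}.

\section{The Phase Retrieval Problem}

Let the hop size $a$ and the number of channels $m>a$ be divisors of $L$, and let $R=m/a$ be the redundancy. We extend $x\in\C^L$ periodically and set, for $z=\xi+i\eta$,
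\begin{align*}
Vx(z)=\Big(\frac{2}{am}\Big)^{1/4}\sum_{l\in\Z}x_l\,e^{-\pi(l-a\xi)^2/(am)}\,e^{2\pi i l\eta/m}.
\end{align*}
Write $\Lambda=\Z+i\Z$ and $\Pi=(L/a)\Z+im\Z$. Both $\abs{Vx}$ and the restriction of $Vx$ to $\Lambda$ are $\Pi$-periodic. The discrete STFT with the matched Gaussian window is $Tx=(Vx(\lambda))_{\lambda\in\Lambda/\Pi}\in\C^M$, where $M=RL$. For nonzero $s\in[0,\infty)^M$ the problem is
\begin{align}\label{GOAL}
E^*=\min_{x\in\C^L}E(x),\qquad E(x)=\frac{\norm{\abs{Tx}-s}}{\norm{s}},
\end{align}
with the Euclidean norm. The quality measure SSNR of \cite{AGLA} is $-10\log_{10}E(x)$. If $C_1$ is the range of $T$, $P_{C_1}=TT^\dagger$ the orthogonal projection onto it, and $C_2=\{c\in\C^M:\abs{c}=s\}$, then
\begin{align}\label{eq:sets}
E^*\norm{s}=\operatorname{dist}(C_1,C_2)=\min_{c\in C_2}\norm{c-P_{C_1}c}.
\end{align}

We fix a rational number $R>1$. An \emph{instance} consists of $a,m,L$ with $m/a=R$ and a rational vector $s$. The letters $K$ and $\kappa$ denote large and small positive constants that depend only on $R$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\asymp$.

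We will use the entire functions
\begin{align*}
F_x(z)=e^{\pi\xi^2/R-\pi z^2/(2R)}\,Vx(z),\qquad \psi_\mu(z)=e^{\pi\bar\mu z/R-\phi(\mu)},\qquad\text{where }\phi(z)=\frac{\pi\abs{z}^2}{2R}.
\end{align*}
They satisfy $\abs{F_x}e^{-\phi}=\abs{Vx}$ and $\abs{\psi_\mu(z)}e^{-\phi(z)}=e^{-\phi(z-\mu)}$. The ambiguity of \cite{AW,GL} comes from the fact that
\begin{align}\label{eq:real}
\psi_\mu(\lambda)\in\R\qquad\text{for all }\mu\in R\Lambda,\ \lambda\in\Lambda.
\end{align}
The next proposition collects standard facts, which are proved in the appendix. Part (iii) is a local form of the sampling theorem of Lyubarskii \cite{Lyu} and Seip and Wallst\'en \cite{SW}.

\begin{prop}\label{prop:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] $\int_{\C/\Pi}\abs{Vx}^2=R\norm{x}^2$.
\item[(ii)] For $\mu\in\C$ define $g_\mu\in\C^L$ by $Vx(\mu)=\langle x,g_\mu\rangle$. Then $F_{g_\mu}$ is the sum of the functions $\psi_{\mu'}$, $\mu'\in\mu+\Pi$, with unimodular coefficients.
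\item[(iii)] There is $\kappa_0=\kappa_0(R)>0$ such that $\abs{Vx(z)}\le K\sum_{\lambda\in\Lambda}e^{-\kappa_0\abs{z-\lambda}^2}\abs{Vx(\lambda)}$ for all $z\in\C$.
\item[(iv)] Let $N=L/a$. An entire function $F$ equals $F_x$ for some $x$ if and only if $f=e^{\pi z^2/(2R)}F$ satisfies $f(z+im)=f(z)$ and $f(z+N)=e^{\pi N(2z+N)/R}f(z)$.
\end{enumerate}
\end{prop}

\section{The Construction}

Write $R=r/t$ with even positive integers $r,t$, and put $j_0=r/2+1$. With a point $z_0\in j_0+r\Lambda$ we associate
\begin{align*}
w(z)=(-1)^{j_0}e^{\pi(z-z_0)},\qquad S=\{z\in\C:w(z)=-1\}.
\end{align*}
The function $w$ is real on $\Lambda$, and $S$ consists of every second lattice point on the vertical line through $z_0$. The following proposition provides the background signal. Its proof, an explicit product formula, is in the appendix.

\begin{prop}\label{prop:theta}
There is an entire function $\Theta$ with the following properties.
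\begin{enumerate}
\item[(i)] The function $f=e^{\pi z^2/(2R)}\Theta$ satisfies $f(z+ir)=f(z)$ and $f(z+r)=e^{\pi r(2z+r)/R}f(z)$. In particular, $\abs{\Theta}e^{-\phi}$ is $r\Lambda$-periodic.
\item[(ii)] All zeros of $\Theta$ are simple. They form a set $Z\subset\Lambda$ which is disjoint from $r\Lambda$ and from $r\Lambda+i$.
\item[(iii)] $\Theta=\sum_{\mu\in R\Lambda}b_\mu\psi_\mu$ with real and bounded $b_\mu$.
\item[(iv)] For every $z_0\in j_0+r\Lambda$ we have $S\subset Z$ and
\begin{align*}
\frac{\Theta}{1+w}=\sum_{\mu\in R\Lambda}b^-_\mu\psi_\mu,\qquad \frac{w\,\Theta}{1+w}=\sum_{\mu\in R\Lambda}b^+_\mu\psi_\mu,
\end{align*}
where the $b^\pm_\mu$ are real, $b_\mu^-+b_\mu^+=b_\mu$ and $|b_\mu^\pm|\le K\min\{1,e^{\pm\pi\Re(\mu-z_0)}\}$.
\end{enumerate}
\end{prop}

For $\abs{u}=1$ the entire function $\Theta\cdot(1+uw)/(1+w)$ is close to $\Theta$ on the left of $S$ and close to $u\Theta$ on the right. Its modulus on $\Lambda$ does not distinguish $u$ from $\bar u$. The next lemma shows that there is no further ambiguity. The reflection in two parallel lines used in its proof is a known device, see \cite{Wel}.

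\begin{lem}\label{lem:seam}
Let $z_0=j_0$ and $\abs{u}=1$. Suppose that $G$ is entire, that $G/(1+\abs{w})$ is bounded, and that $\abs{G}=\abs{1+uw}$ on $\Lambda\setminus Z$. Then $G=\alpha(1+uw)$ or $G=\alpha(1+\bar uw)$ with $\abs{\alpha}=1$.
\end{lem}
\begin{proof}
Put $G_0=1+uw$ and $G^*(z)=\overline{G(\bar z)}$. For $k\in\{0,1\}$ the entire function
\begin{align*}
\Phi_k(z)=G(z+ik)G^*(z-ik)-G_0(z+ik)G_0^*(z-ik)
\end{align*}
is bounded by a multiple of $1+e^{2\pi\Re z}$, and it vanishes on $r\Z$ by Proposition \ref{prop:theta}(ii). By Carlson's theorem \cite[Ch.~9]{Boas}, an entire function of exponential type that is bounded on $i\R$ and vanishes at the nonnegative integers is zero. Applying this to $\Phi_k(r\,\cdot)$ gives $\Phi_0=\Phi_1=0$. Since $G_0$ has period $2i$, we obtain
\begin{align*}
G(z)G^*(z)=G_0(z)G_0^*(z)=G(z+2i)G^*(z).
\end{align*}
Hence $G$ has period $2i$ and is a holomorphic function of $w\ne0$. The growth bound forces $G=\alpha+\alpha'w$. Comparing $\abs{G}^2$ and $\abs{G_0}^2$ on $\R$ gives $\abs{\alpha}=\abs{\alpha'}=1$ and $\Re(\bar\alpha\alpha')=\Re u$.
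\end{proof}

We now arrange many such phase jumps in the time-frequency plane.

\begin{defi}
A \emph{circuit} is a finite subgraph of the square grid on $\Lambda$, without isolated nodes, whose edges are labelled $=$ or $\ne$, where all $\ne$-edges are horizontal. A coloring $\chi$ of its nodes by $\Z_3$ is \emph{proper} if the two colors on every edge satisfy its label.
\end{defi}

Consider a circuit in $[1,D-1]^2$, where $D$ is an integer, and let $\ell$ be a large multiple of $2r$. We take $m=\ell D$, $a=m/R$ and $L=am$, so that $\Pi=m\Lambda$. Draw the node $P$ at $z_P=j_0+\ell P$ and the edges as segments. The midpoint $z_0$ of each $\ne$-edge then lies in $j_0+r\Lambda$, and we use the corresponding $w$, $S$ and $b^\pm_\mu$.

A \emph{site} is a point $\mu\in R\Lambda$ within distance $\ell/10$ of an edge, and $P(\mu)$ is a node nearest to it. Given unimodular numbers $u_P$ at the nodes, define for every site
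\begin{align*}
\gamma_\mu=\begin{cases}u_Pb_\mu^-+u_Qb_\mu^+&\text{if $\mu$ is within $\ell/5$ of the midpoint of a $\ne$-edge with left end $P$ and right end $Q$,}\\ u_{P(\mu)}b_\mu&\text{otherwise.}\end{cases}
\end{align*}
For $\lambda\in\Lambda\cap[0,m)^2$ consider the following sum over sites:
\begin{align}\label{eq:data}
e^{-\phi(\lambda)}\Big|\sum_{\abs{\mu-\lambda}\le\ell/20}\gamma_\mu\psi_\mu(\lambda)\Big|.
\end{align}
Let $\omega=e^{2\pi i/3}$. If $\lambda$ is within $\ell/4$ of the midpoint of a $\ne$-edge $PQ$, then \eqref{eq:data} involves only $u_P$ and $u_Q$, and we evaluate it with $u_P=1$, $u_Q=\omega$. For all other $\lambda$ we evaluate it with all $u_P=1$. We let $s_\lambda\ge0$ be a rational number within $e^{-\ell^2}$ of this value. Thus $s$ can be computed in time polynomial in $D$ and $\ell$, without knowing any coloring.

For an edge $e$ let $U_e$ be its open $\ell/20$-neighborhood. Put $H_e=1$ for an $=$-edge and $H_e=(1+\omega w)/(1+w)$ for a $\ne$-edge.

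\begin{prop}\label{prop:data}
We have $\norm{s}_\infty\le K$, and the following statements hold.
\begin{enumerate}
\item[(i)] If the circuit has a proper coloring, then $\norm{\abs{Tx}-s}_\infty\le Ke^{-\kappa\ell^2}$ for some $x\in\C^L$.
\item[(ii)] For every edge $e$ and every $\lambda\in U_e\cap\Lambda$ we have $s_\lambda=\abs{(\Theta H_e)(\lambda)}e^{-\phi(\lambda)}+O(e^{-\kappa\ell})$.
\end{enumerate}
\end{prop}
\begin{proof}
The bound on $s$ holds because the $\gamma_\mu$ are bounded.

(i) Let $\chi$ be proper and $u_P=\omega^{\chi(P)}$. We claim that \eqref{eq:data} then has the value used to define $s_\lambda$. If $\lambda$ is within $\ell/4$ of the midpoint of a $\ne$-edge $PQ$, then by \eqref{eq:real} it equals $\abs{u_PX+u_QY}$ with real $X,Y$, and the claim follows from $u_Q/u_P=\omega^{\pm1}$.

Otherwise all sites in the sum are farther than $\ell/5$ from these midpoints. Suppose that two of them, $\mu$ and $\mu'$, have $P(\mu)\ne P(\mu')$, and let $e$ be an edge within $\ell/10$ of $\mu$. As $\abs{\mu-\mu'}\le\ell/10$, these two nodes are the ends of $e$, and $\mu$ is within $\sqrt2\,\ell/10<\ell/5$ of the midpoint of $e$. So $e$ is an $=$-edge. Thus $u_{P(\mu)}$ is constant in the sum, which proves the claim.

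By Proposition \ref{prop:basic}(ii) there is $x$ such that $F_x$ is the sum of $\gamma_\mu\psi_\mu$ over all sites, plus terms with bounded coefficients at the nontrivial $\Pi$-translates of the sites. Every term missing from \eqref{eq:data} is centered at distance more than $\ell/20$ from $\lambda$. Together these terms contribute $O(e^{-\kappa\ell^2})$.

(ii) All points of $R\Lambda$ within $\ell/20$ of $\lambda$ are sites, and $\lambda$ is farther than $\ell/4$ from the midpoints of all other edges. For an $=$-edge the statement therefore follows from Proposition \ref{prop:theta}(iii). Let $e$ be a $\ne$-edge. If $\abs{\lambda-z_0}>\ell/4$, the same argument applies, because $\abs{H_e(\lambda)}=1+O(e^{-\kappa\ell})$. If $\abs{\lambda-z_0}\le\ell/4$, the sites in the sum with $\abs{\mu-z_0}>\ell/5$ have $\abs{\Re(\mu-z_0)}\ge\ell/10$. By Proposition \ref{prop:theta}(iv), all coefficients in the sum are then $b_\mu^-+\omega b_\mu^++O(e^{-\kappa\ell})$, and $b_\mu^-+\omega b_\mu^+$ are the coefficients of $\Theta H_e$.
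\end{proof}

\section{Hardness of the approximation}

In this section we show that every signal which fits the data carries a coloring. Let $x\in\C^L$ be arbitrary, extend $s$ periodically, and put
\begin{align*}
\rho_\lambda=\big|\abs{Vx(\lambda)}-s_\lambda\big|,\qquad \tilde\rho(z)=\sum_{\lambda\in\Lambda}e^{-\kappa_0\abs{z-\lambda}^2}\rho_\lambda .
\end{align*}
We call an edge $e$ \emph{reliable} if $\tilde\rho\le\ell^{-2}$ on $U_e$. By the Cauchy--Schwarz inequality, $\sup_{U_e}\tilde\rho^2\le K\sum_\lambda e^{-\kappa_0\operatorname{dist}(\lambda,U_e)^2}\rho_\lambda^2$. Summing over the edges and using periodicity gives
\begin{align}\label{eq:count}
\#\{\text{unreliable edges}\}\le K\ell^4\norm{\abs{Tx}-s}^2.
\end{align}
The colors will be read from the meromorphic function $H=F_x/\Theta$, through the values $h_P=H(z_P+\frac12)$.

\begin{lem}\label{lem:edge}
For every $\beta>0$ there is $\ell_0=\ell_0(\beta,R)$ such that the following holds for $\ell\ge\ell_0$, for all circuits and all $x$. If $e=PQ$ is reliable, then $\abs{h_P}$ and $\abs{h_Q}$ are within $\beta$ of $1$, and
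\begin{align*}
\abs{h_Q-h_P}\le\beta\quad\text{for the label $=$},\qquad \min_\pm\abs{h_Q-\omega^{\pm1}h_P}\le\beta\quad\text{for the label $\ne$}.
\end{align*}
\end{lem}
\begin{proof}
\textbf{Step 1: Removing the poles.} For an $=$-edge put $S=\emptyset$. Let $Z^+$ be the union of the open discs of radius $1/4$ around the points of $Z$. By periodicity, $\abs{\Theta}e^{-\phi}\ge\kappa$ outside $Z^+$ and $\abs{\Theta'}e^{-\phi}\ge\kappa$ on $Z$. On $U_e$ we have $\rho_\lambda\le\ell^{-2}$, and $\abs{Vx}\le K$ by Proposition \ref{prop:basic}(iii). With Proposition \ref{prop:data}(ii) this gives
\begin{align*}
\abs{H}\le K\ \text{ on }U_e\setminus Z^+,\qquad \abs{H}=\abs{H_e}+O(\ell^{-2})\ \text{ on }(U_e\cap\Lambda)\setminus Z.
\end{align*}
Since $\Theta H_e$ vanishes on $Z\setminus S$, it also shows that the residues of $H$ in $(U_e\cap Z)\setminus S$ are $O(\ell^{-2})$. Define
\begin{align*}
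\tilde H(z)=H(z)-\sum_{\zeta\in(U_e\cap Z)\setminus S}\frac{\operatorname{Res}_\zeta H}{z-\zeta}.
\end{align*}
Outside $Z^+$ we have $\sum_\zeta\abs{z-\zeta}^{-1}\le K\ell$, so $|\tilde H-H|\le K/\ell$ there. In particular,
\begin{align}\label{eq:mod}
|\tilde H|=\abs{H_e}+O(1/\ell)\quad\text{on }(U_e\cap\Lambda)\setminus Z.
\end{align}
The function $\tilde H$ is holomorphic in $U_e$ except for simple poles in $S$. By the maximum principle in the discs of $Z^+$, we have $|\tilde H|\le K$ at all points within $\ell/30$ of $e$ whose distance from $S$ is at least $1/4$.

\textbf{Step 2: Away from the jump.} Let $z$ lie on the segment from $z_P+\frac12$ to $z_Q+\frac12$. Put $d=\ell/50$ for an $=$-edge and $d=\abs{z-z_0}/50$ for a $\ne$-edge, and suppose that $d\ge K$. On the disc of radius $d$ around $z$, the function $\tilde H$ is holomorphic and bounded by $K$, and $\abs{H_e}=1+O(e^{-d})$. Cauchy's estimate gives $|\tilde H'|\le K/d$ on the concentric disc of radius $3d/4$.

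Every point is within $r$ of $r\Lambda\subset\Lambda\setminus Z$. Hence \eqref{eq:mod} yields $|\tilde H|=1+O(1/d)$ on the whole disc of radius $d/2$. There $\log|\tilde H|$ is harmonic and of size $O(1/d)$, so the gradient estimate for harmonic functions improves the bound to
\begin{align*}
|\tilde H'(z)|\le K/d^2.
\end{align*}
For an $=$-edge, integration proves the lemma with errors $O(1/\ell)$. For a $\ne$-edge with left end $P$ it gives
\begin{align}\label{eq:ends}
|h_P-\tilde H(z_0-X)|+|h_Q-\tilde H(z_0+X)|\le K/X\qquad\text{for }K\le X\le\ell/4.
\end{align}

\textbf{Step 3: Across the jump.} Suppose that the lemma fails for a sequence of $\ne$-edges with $\ell\to\infty$. Translating by elements of $r\Lambda$, which preserve $Z$, we may assume $z_0=j_0$. The functions $(1+w)\tilde H$ are holomorphic on discs that exhaust $\C$. By Step 1 and the maximum principle near $S$, they are bounded by $K(1+\abs{w})$. A subsequence converges locally uniformly, and by \eqref{eq:mod} its limit satisfies the assumptions of Lemma \ref{lem:seam}. So the limit is $\alpha(1+\omega^{\pm1}w)$ with $\abs{\alpha}=1$.

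For fixed $X$, the values $\tilde H(z_0-X)$ and $\tilde H(z_0+X)$ therefore tend to $\alpha+O(e^{-\pi X})$ and $\alpha\omega^{\pm1}+O(e^{-\pi X})$. Since $X$ is arbitrary, \eqref{eq:ends} gives $h_P\to\alpha$ and $h_Q\to\alpha\omega^{\pm1}$, a contradiction.
\end{proof}

Small phase errors can accumulate over long distances, so we do not store information in the colors themselves. A pair of nodes will carry the \emph{bit} $1$ if its two colors agree and $0$ otherwise. We use the following theorem of DeVos and Seymour \cite{DS}. If a set of $3$-colorings of finitely many points on the boundary of a disc is closed under permutations of the colors, then there is a plane graph in the disc, having these points as vertices, whose proper $3$-colorings restrict to exactly this set.

\begin{lem}\label{lem:box}
There is an integer $B$ such that for every relation $\mathcal R\subset\{0,1\}^4$ there is a connected circuit in $[0,3B]^2$, called a box, with the following properties. It meets the boundary of the square in exactly eight nodes, at the positions $B$ and $2B$ of each side. A coloring of these nodes extends to a proper coloring if and only if the bits of the four sides belong to $\mathcal R$.
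\end{lem}
\begin{proof}
The bits are invariant under permutations of the colors, so \cite{DS} gives a plane graph with the extension property. We connect its components by paths with one new inner vertex, which impose no condition on a $3$-coloring. We then redraw it on a fine grid. Each vertex becomes a tree of $=$-edges, and each edge becomes a path with one horizontal $\ne$-edge and otherwise $=$-edges. As there are finitely many relations, one grid serves for all of them.
\end{proof}

\begin{prop}\label{prop:red}
Let $\mathcal F$ be a formula in conjunctive normal form with at most $n$ variables and at most $n$ clauses, where each variable occurs in at most $d$ clauses. Let $q\ge1$ be an integer and $\ell\ge K$ a multiple of $2r$. In time polynomial in $n,q,\ell$ one can compute an instance with $L\asymp\norm{s}^2\asymp(qn\ell)^2$ and $\norm{s}_\infty\asymp1$ such that the following holds.
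\begin{enumerate}
\item[(i)] If $\mathcal F$ is satisfiable, then $\norm{\abs{Tx}-s}_\infty\le Ke^{-\kappa\ell^2}$ for some $x$, and hence $E^*\le Ke^{-\kappa\ell^2}$.
\item[(ii)] If every assignment violates at least $v\ge1$ clauses, then for all $x$
\begin{align*}
\norm{\abs{Tx}-s}_\infty\ge\frac{\kappa}{\ell^2},\qquad E(x)\ge\frac{\kappa\sqrt{v/d}}{n\ell^3}.
\end{align*}
\end{enumerate}
\end{prop}
\begin{proof}
Form an $n\times n$ array of boxes, with a row for each variable and a column for each clause. Neighboring boxes share the two nodes on their common side. Every box requires its left and right bits to agree, and we regard them as the value of the variable. It also requires the bottom bit to be $1$ exactly when the top bit is $1$ or this value satisfies the clause. In the column of a clause, the first box requires in addition the top bit $0$, and the last box the bottom bit $1$. Unused rows and columns only pass bits on.

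Our circuit consists of $q\times q$ disjoint copies of this array, so that $D\asymp qn$. By Proposition \ref{prop:data}(ii), each $U_e$ contains at least $\kappa\ell^2$ points of $r\Lambda$ with $s_\lambda\ge\kappa$. Together with $\norm{s}_\infty\le K$ this gives the stated norms of $s$.

(i) A satisfying assignment provides admissible bits on all sides. Color the boundary nodes accordingly, extend the coloring in each box, and apply Proposition \ref{prop:data}(i).

(ii) Let $B'$ bound the number of edges of a box, and use Lemma \ref{lem:edge} with $\beta=1/(10B')$. Give a side with nodes $P,Q$ the bit $1$ if $\abs{h_P-h_Q}<1$, and the bit $0$ otherwise.

Consider a box all of whose edges are reliable, and fix a node $P_0$ in it. Following paths from $P_0$, we find colors $\chi(P)$ with $|h_P-\omega^{\chi(P)}h_{P_0}|\le0.1$. For nodes of this box, $\abs{h_P-h_Q}$ is then at most $0.2$ if their colors agree, and at least $0.9\sqrt3-0.2>1$ if not. By Lemma \ref{lem:edge}, $\chi$ is proper. Its bits are those just defined, so they satisfy the relation of the box.

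Call the other boxes spoiled. In one copy of the array, assign to each variable whose row has no spoiled box the common bit of that row, and choose the other values arbitrarily. A clause is satisfied unless its column or the row of one of its variables contains a spoiled box. Hence each copy has at least $v/(d+1)$ spoiled boxes. The existence of an unreliable edge gives the first inequality. Moreover, \eqref{eq:count} gives $q^2v/(d+1)\le K\ell^4E(x)^2\norm{s}^2$, which is the second.
\end{proof}

We can now prove our first main result.

\begin{thm}\label{thm:main}
Let $R>1$ be rational and $\delta\in(0,1)$. For instances of redundancy $R$ it is NP-hard to distinguish
\begin{enumerate}
\item[(i)] $E^*\le\exp(-L^{1-\delta})$ from $E^*\ge L^{-2}$;
\item[(ii)] $E^*\le\exp(-L^{\delta/6})$ from $E^*\ge L^{-\delta}$;
\item[(iii)] $E^*_\infty\le e^{-\kappa/\epsilon}$ from $E^*_\infty\ge\epsilon$, where $E_\infty^*=\min_x\norm{\abs{Tx}-s}_\infty/\norm{s}_\infty$ and $\epsilon>0$ is any sufficiently small constant.
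\end{enumerate}
\end{thm}
\begin{proof}
We reduce from satisfiability, using Proposition \ref{prop:red} with $v=1$, $d=n$ and large $n$. Unsatisfiable formulas give $E^*\ge\kappa n^{-3/2}\ell^{-3}$.

For (i) take $q=1$ and $\ell\asymp n^{2/\delta}$. Then $L\asymp\ell^{2+\delta}$, so $L^{1-\delta}=o(\ell^2)$, and $n^{3/2}\ell^3\le KL^{3/2}$.

For (ii) take $\ell\asymp n$ and $q\asymp n^{3/\delta}$. Then $\kappa n^6\le L^\delta\le Kn^{10}$, so $L^{\delta/6}=o(\ell^2)$ and $L^{-\delta}=o(n^{-9/2})$.

For (iii) take $q=1$ and let $\ell$ be of the order of a small multiple of $\epsilon^{-1/2}$.
\end{proof}

\begin{cor}
Unless $\mathrm P=\mathrm{NP}$, there is no redundancy $R>1$ and no $\delta\in(0,1)$ for which a polynomial time algorithm always returns $x$ with $E(x)\le\exp(L^{1-\delta})E^*+L^{-3}$.
\end{cor}
\begin{proof}
Evaluating $E$ at the output would decide the problem in Theorem \ref{thm:main}(i), taken with $\delta/2$.
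\end{proof}

These results also hold for real signals. Indeed, double $D$, so that the circuit occupies the lower half of the channels, and reflect $s$ to the upper half. Since $V\bar x(\bar z)=\overline{Vx(z)}$, the signal $x+\bar x$ serves in Proposition \ref{prop:data}(i), and the lower bounds are unchanged. Furthermore, $E^*$ depends only on $C_1$. Hence Theorem \ref{thm:main} also covers the canonical dual and canonical tight Gaussian windows, whose transforms have the same range.

\section{The optimal running time}

We next determine the time needed for a prescribed accuracy $\epsilon$. The lower bound uses two results from complexity theory.

The \emph{Exponential Time Hypothesis} (ETH) is equivalent to the statement that, for some $\gamma>0$, satisfiability of $3$-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\gamma N})$ \cite{IPZ}.

Dinur's short PCP theorem \cite{Dinur}, followed by the degree reduction of \cite{PY}, transforms such a formula in polynomial time into one with at most $n$ variables and clauses, where $N\le n\le N(\log N)^{O(1)}$ and each variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment of the new formula violates at least $\kappa n$ clauses.

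The upper bound is attained by the following method, whose steps are specified in the proof.

\begin{algorithm}[H]
\caption{Strip algorithm}\label{alg}
\begin{algorithmic}
\STATE \textsc{Initialize} a banded matrix $Y$ with $\norm{Y-(I-P_{C_1})}\le\epsilon$
\STATE \hspace{0.5cm} Choose a union $W$ of regularly spaced frequency bands with $\norm{s1_W}\le\epsilon\norm{s}$
\STATE \hspace{0.5cm} Minimize $\norm{Yc}$ over all $c$ with $\abs{c}=s-s1_W$ whose phases are roots of unity of order $\lceil\pi/\epsilon\rceil$
\STATE \textsc{Return} $T^\dagger c$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:time}
Let $R>1$ be rational. Up to factors that are polynomial in the input length, the following holds for $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] For every instance, a signal with $E(x)\le E^*+\epsilon$ can be computed in time $\exp\big(K\epsilon^{-2}\log^4(2/\epsilon)\big)$.
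\item[(ii)] Assume ETH and let $\delta\in(0,1)$. No algorithm with running time $\exp(\epsilon^{-2+\delta})$ returns a signal with $E(x)\le\epsilon$ for all $\epsilon$ and all instances with $E^*\le\exp(-\epsilon^{-\delta/10})$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Put $\tau=\log(2/\epsilon)$. By Proposition \ref{prop:basic}(ii), the entries of $TT^*$ have Gaussian decay in the distance on $\Lambda/\Pi$, so $\norm{TT^*}\le K_0$ for a constant $K_0$. Parts (i) and (iii) of that proposition and the Cauchy--Schwarz inequality give $\norm{Tx}\ge\kappa\norm{x}$. Hence the spectrum of $TT^*$ lies in $\{0\}\cup[\kappa,K_0]$, and $(I-TT^*/K_0)^p$ is within $\epsilon/2$ of $I-P_{C_1}$ for some $p=O(\tau)$.

By Schur's test, deleting the entries of $TT^*$ at distance more than $K\sqrt\tau$ and rounding the others changes $TT^*/K_0$ by at most $\epsilon/(4p)$. Taking the same power after this change yields a matrix $Y$ as required. Its entries vanish beyond an integer distance $b=O(\tau^{3/2})$.

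Let $k=\lceil\epsilon^{-2}\rceil$. If $m<2bk$, put $W=\emptyset$. Otherwise split the channels into at least $k$ consecutive bands of $2b$ to $4b$ channels each, and group the bands by their index modulo $k$. Let $W$ be the group on which $s$ has the smallest norm, so that $\norm{s1_W}\le\epsilon\norm{s}$.

The remaining channels form strips of height $O(bk)$, and no row of $Y$ involves two strips. Thus $\norm{Yc}^2$ is a sum over the strips. Within a strip, each term $\abs{(Yc)_\lambda}^2$ involves at most $2b+1$ consecutive time frames. We enumerate the phases in the first $2b$ frames and sweep along the time axis by dynamic programming, keeping the best value for each choice of phases in the last $2b$ frames. This finds the minimum in $M\exp(O(b^2k\tau))$ operations, and $b^2k\tau=O(\epsilon^{-2}\tau^4)$.

Rounding the phases of a minimizer in \eqref{eq:sets} and setting it to zero on $W$ moves it by at most $2\epsilon\norm{s}$. Therefore the computed $c$ satisfies $\norm{c-P_{C_1}c}\le(E^*+4\epsilon)\norm{s}$, and $E(T^\dagger c)\le E^*+5\epsilon$. We run the algorithm with $\epsilon/6$, which leaves room for rounding the output.

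(ii) Given a formula with $N$ clauses, apply the PCP reduction and then Proposition \ref{prop:red} with $q=1$ and $\ell\asymp n^{\delta/20}$. Put $\epsilon=n^{-1/2-\delta/5}$ and let $N$ be large. If the formula is satisfiable, then
\begin{align*}
E^*\le K\exp(-\kappa n^{\delta/10})\le\exp(-\epsilon^{-\delta/10}).
\end{align*}
If it is not, then $E^*\ge\kappa n^{-1/2-3\delta/20}>2\epsilon$. Running the supposed algorithm for its allotted time and evaluating $E$ at its output thus decides satisfiability. Since $\epsilon^{-2+\delta}\le n^{1-\delta/10}=o(N)$, this takes time $2^{o(N)}$ and contradicts ETH.
\end{proof}

In other words, the worst case cost is doubly exponential in the SSNR. The lower bound applies to every implementation of the methods compared in \cite{AGLA}, with any parameters, initialization or restart rule. For randomized methods the same proof works under the randomized form of ETH.

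\section{Hardness for fixed transform parameters}

For fixed $m$, Algorithm \ref{alg} with $W=\emptyset$ is quasi-polynomial in $1/\epsilon$. This is why the number of channels had to grow in the previous sections. At exponentially high accuracy the problem is hard for fixed $a$ and $m$ too, and here the data are exactly consistent. As in \cite{SC,HX}, we encode a number problem in an ambiguity of the magnitudes. We use the NP-complete problem \textsc{Partition} \cite{GJ}, which asks whether given integers $d_1,\dots,d_n\ge0$ admit signs with $\sum_\nu\pm d_\nu=0$. In this section constants may depend on $a$ and $m$.

\begin{thm}\label{thm:fixed}
Fix even integers $a<m$. With every instance of \textsc{Partition} one can associate $L$ and a real vector $s$, computable to any number of digits in time polynomial in that number and the instance, such that the following holds. If a partition exists, then $s=\abs{Tx}$ for some $x\in\C^L$. Otherwise $\norm{\abs{Tx}-s}\ge e^{-L}$ for all $x$.

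The same is true for the Hann window $g_l=\cos^2(\pi l/m)$, $\abs{l}\le m/2$, if $m/a$ is an even integer that is at least $4$.
\end{thm}
\begin{proof}
We may assume $\Sigma=\sum_\nu d_\nu>0$. Put $\theta_\nu=d_\nu/\Sigma$, extended with period $n$. A signed sum of $\theta_1,\dots,\theta_n$ is either zero or has modulus in $[1/\Sigma,1]$.

\textbf{Case 1: Gaussian window.} Take $r=m$, $t=a$, a multiple $\ell$ of $2m$ of size $K\log(2n\Sigma)$, and $L=an\ell$. By Propositions \ref{prop:basic}(iv) and \ref{prop:theta}(i), the $F_x$ are exactly the entire functions $\Theta H$ with $H$ meromorphic and $\Pi$-periodic. Let $w_\nu$ and $S_\nu$ belong to the point $z_\nu=j_0+\nu\ell$. For $n$-periodic signs $\sigma_\nu$ put $u_\nu=e^{i\sigma_\nu\theta_\nu}$ and
\begin{align*}
H_\sigma=\prod_{\nu\ge1}\frac{1+u_\nu w_\nu}{1+w_\nu}\ \prod_{\nu\le0}\frac{\bar u_\nu+w_\nu}{1+w_\nu}.
\end{align*}
Then $\Theta H_\sigma$ is entire, $H_\sigma$ has period $2i$, and $H_\sigma(z+n\ell)=u_1\cdots u_nH_\sigma(z)$. Define $s$ as the restriction of $\abs{\Theta H_\sigma}e^{-\phi}$ to $\Lambda$. It is bounded and $\Pi$-periodic, and it does not depend on the signs, because the $w_\nu$ are real on $\Lambda$. If the signs form a partition, then $H_\sigma$ is $\Pi$-periodic and $s=\abs{Tx}$ for some $x$.

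Conversely, let $\norm{\abs{Tx}-s}<e^{-L}\le e^{-\ell}$ and $H=F_x/\Theta$. We repeat Step 1 of Lemma \ref{lem:edge} in the strip $\abs{\xi-z_\nu}\le3\ell/4$, now with the periodic polar parts $(\pi/m)\coth(\pi(z-\zeta)/m)$. Modulo $im$ there are $O(\ell)$ poles outside $S_\nu$, with residues $O(e^{-\ell})$. We obtain $\tilde H$ with $\tilde H=H+O(e^{-\kappa\ell})$ outside $Z^+$, such that $(1+w_\nu)\tilde H$ is holomorphic, $im$-periodic and bounded by $K(1+\abs{w_\nu})$ for $\abs{\xi-z_\nu}\le3\ell/4-1$. Estimating its Fourier coefficients on the two boundary lines gives
\begin{align*}
(1+w_\nu)\tilde H=G+O\big(e^{-\kappa\ell}(1+\abs{w_\nu})\big)\qquad\text{for }\abs{\xi-z_\nu}\le\ell/2+1,
\end{align*}
where $G$ is a polynomial in $e^{2\pi(z-z_\nu)/m}$ of degree at most $m/2$ with bounded coefficients.

Translate $z_\nu$ to $j_0$. The pairs $(G,u)$ with such a polynomial $G$ and $\abs{u}=1$ form a fixed compact semi-algebraic set. By Lemma \ref{lem:seam}, the polynomial equations $\abs{G(\lambda)}^2=\abs{1+uw(\lambda)}^2$, $\lambda\in\Lambda\setminus Z$, force $G=\alpha(1+u^{\pm1}w)$ with $\abs{\alpha}=1$. By Hilbert's basis theorem, a fixed finite number of them suffice. Our $G$ satisfies these with $u=e^{i\theta_\nu}$ up to $O(e^{-\kappa\ell})$.

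We apply the \L{}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}: if $f_1,f_2$ are continuous semi-algebraic functions on a compact semi-algebraic set and $f_2$ vanishes wherever $f_1$ does, then $\abs{f_2}\le K\abs{f_1}^\kappa$. It shows that the coefficients of $G$ are within $O(e^{-\kappa\ell})$ of those of some $\alpha(1+e^{\pm i\theta_\nu}w)$. So the values $h_\nu=H(z_\nu+\frac{\ell+1}2)$ satisfy $h_\nu/h_{\nu-1}=e^{\pm i\theta_\nu}+O(e^{-\kappa\ell})$. Since $h_n=h_0$, some signed sum of the $\theta_\nu$ is $O(ne^{-\kappa\ell})$. By the choice of $\ell$ it is zero.

\textbf{Case 2: Hann window.} Here $(Tx)_{j+ik}=\sum_lx_lg_{l-ja}e^{2\pi ilk/m}$. Append zeros to the instance so that $n$ is even and $n\ge K\log(2\Sigma)$, and take $L=nm/2$.

Suppose first that $x$ is supported on $(m/2)\Z$, with values $y_\nu$. The magnitudes in each frame have the form $\abs{\alpha y_{\nu-1}\pm\alpha'y_\nu}$ with window values $\alpha,\alpha'\ge0$. Some frame contains only $y_\nu$, and some frame has $\alpha,\alpha'>0$. The magnitudes are therefore equivalent to the numbers $\abs{y_\nu}$ and $\Re(y_\nu\bar y_{\nu-1})$. Define $s$ by giving these numbers the values $1$ and $\cos\theta_\nu$. A partition yields a signal with $\abs{Tx}=s$.

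For general $x$, the frame energies $\mathcal E_j=\sum_l\abs{x_l}^2g_{l-ja}^2$ are linear in $\abs{Tx}^2$ by Parseval's identity. From $\cos^4\theta=\frac38+\frac12\cos2\theta+\frac18\cos4\theta$ and $R\ge4$ we see that $\sum_j\mathcal E_j$ and $\sum_j\cos(4\pi j/R)\mathcal E_j$ are fixed positive multiples of $\norm{x}^2$ and $\sum_l\abs{x_l}^2\cos(4\pi l/m)$. Hence
\begin{align*}
\sum_{l=0}^{L-1}\abs{x_l}^2\big(1-\cos(4\pi l/m)\big)
\end{align*}
is a linear function of the frame energies. This function vanishes at the energies of $s$, which are those of the signal with all $y_\nu=1$.

Now let $\norm{\abs{Tx}-s}<e^{-L}$ and $\Delta=(ne^{-L})^{1/2}$. The part of $x$ outside $(m/2)\Z$ then has norm $O(\Delta)$. Consequently $\abs{y_\nu}=1+O(\Delta)$ and $\Re(y_\nu\bar y_{\nu-1})=\cos\theta_\nu+O(\Delta)$, so $\arg(y_\nu/y_{\nu-1})=\pm\theta_\nu+O(\sqrt\Delta)$. Since $y_n=y_0$, some signed sum of the $\theta_\nu$ is $O(n\sqrt\Delta)$, and hence zero.
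\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no method therefore inverts all exact spectrograms to accuracy $\epsilon$ in time polynomial in $L$ and $\log(1/\epsilon)$. This includes the hop size $32$ with $256$ channels used in \cite{AGLA}, and the Hann window with $75\%$ overlap. In contrast to Theorem \ref{thm:main}, this argument relies on the periodic boundary condition.

\section{Conclusion}

We have shown that no fixed redundancy makes spectrogram inversion with a Gaussian window tractable. The global minimum is NP-hard to approximate within an almost exponential factor, and under ETH the time needed for the accuracy $\epsilon$ is $\exp(\epsilon^{-2+o(1)})$. A fast method with a global guarantee must therefore restrict the signals, stop at an error floor, or let the redundancy grow with the accuracy. These are worst case statements, and they do not describe typical audio signals. We do not know whether Theorem \ref{thm:main} holds for exactly consistent data, or for compactly supported windows such as the Hann window.

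\appendix

\begin{proof}[Proof of Proposition \ref{prop:basic}]
(i) Parseval's identity in $\eta$ and unfolding of the sum over $l$ show that the integral equals
\begin{align*}
\sqrt{\frac{2}{am}}\;m\norm{x}^2\int_\R e^{-2\pi\xi^2/R}\,d\xi=R\norm{x}^2.
\end{align*}

(ii) The vector $g_\mu$ is the $L$-periodization of a modulated Gaussian. Insert it into $V$ and apply Poisson summation in $l$. Up to a constant unimodular factor, the term belonging to $\mu'=\xi'+i\eta'\in\mu+\Pi$ is
\begin{align*}
\sqrt{\frac2{am}}\int_\R e^{-\pi[(y-a\xi)^2+(y-a\xi')^2]/(am)}e^{2\pi iy(\eta-\eta')/m}\,dy=e^{-\phi(z-\mu')}e^{\pi i(\xi+\xi')(\eta-\eta')/R}.
\end{align*}
Multiplication by $e^{\pi\xi^2/R-\pi z^2/(2R)}=e^{\phi(z)-\pi i\xi\eta/R}$ turns it into $e^{-\pi i\xi'\eta'/R}\psi_{\mu'}(z)$.

(iii) Let $\sigma$ be the Weierstrass sigma function of $\Lambda$. The function $\abs{\sigma(z)}e^{-\pi\abs{z}^2/2}$ is $\Lambda$-periodic, and $\abs{\sigma'(\lambda)}=e^{\pi\abs{\lambda}^2/2}$. Let $F$ be entire with $\abs{F}e^{-\phi}$ bounded. Since $R>1$, the quotient $F/\sigma$ tends to zero on large squares with half-integer corners, and the residue theorem gives
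\begin{align*}
F(z)=\sum_{\lambda\in\Lambda}\frac{F(\lambda)\,\sigma(z)}{\sigma'(\lambda)(z-\lambda)}.
\end{align*}
For $\abs{z}\le1$ this yields $\abs{F(z)}\le K\sum_\lambda e^{-\pi(1-1/R)\abs{\lambda}^2/2}\abs{F(\lambda)}e^{-\phi(\lambda)}$. Apply it to $F=F_x(\cdot+\nu)\psi_{-\nu}$ with $\nu\in\Lambda$, for which $\abs{F}e^{-\phi}=\abs{Vx(\cdot+\nu)}$. The claim follows with $\kappa_0=\pi(1-1/R)/4$.

(iv) For $F=F_x$, the function $f$ is a constant multiple of $\sum_lx_le^{-\pi l^2/(am)}e^{2\pi lz/m}$. Every entire function of period $im$ has such an expansion with some sequence $(x_l)_{l\in\Z}$. Comparing coefficients shows that the second functional equation is equivalent to $x_{l+L}=x_l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:theta}]
The product $\vartheta(y)=\prod_{n\ge0}(1+e^{-\pi rn}y)(1+e^{-\pi r(n+1)}/y)$ is holomorphic for $y\ne0$. Its zeros are simple and lie at $-e^{\pi rn}$, $n\in\Z$, and $\vartheta(e^{\pi r}y)=e^{\pi r}y\,\vartheta(y)$. Let $J=\{r/2\pm1,\dots,r/2\pm t/2\}\subset\{1,\dots,r-1\}$ and define
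\begin{align*}
A(z)=\prod_{j\in J}\vartheta\big((-1)^je^{\pi(z-j)}\big),\qquad \Theta(z)=A(z)\,A(i-iz).
\end{align*}

(i) The set $J$ has $t$ elements, whose sum $tr/2$ is even. Therefore
\begin{align}\label{eq:A}
A(z+2i)=A(z),\qquad A(z+r)=e^{\pi t(z+r/2)}A(z).
\end{align}
Under $z\mapsto z+r$, the three factors of $f=e^{\pi z^2/(2R)}A(z)A(i-iz)$ are multiplied by $e^{\pi t(z+r/2)}$, $e^{\pi t(z+r/2)}$ and $1$. Under $z\mapsto z+ir$, they are multiplied by $e^{\pi t(iz-r/2)}$, $1$ and $e^{\pi t(i-iz+r/2)}$. As $t$ is even, both equations follow. They imply the periodicity of $\abs{\Theta}e^{-\phi}=\abs{f}e^{-\pi\xi^2/R}$.

(ii) The zeros of $A$ are the points $j+ik\in\Lambda$ with $j\in J+r\Z$ and $j+k$ odd. The zeros of $A(i-iz)$ are those with $k\in J+r\Z$ and $j+k$ even. All are simple, and the two sets are disjoint. Since $0\notin J+r\Z$ and $r$ is even, neither set meets $r\Lambda$ or $r\Lambda+i$.

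(iii) and (iv) As $j_0\in J$, the points of $S$ are zeros of $A$. By \eqref{eq:A} we have $\abs{A}\le Ke^{\pi\xi^2/(2R)}$. By the maximum principle near $S$, the entire functions $A^-=A/(1+w)$ and $A^+=wA/(1+w)$ satisfy
\begin{align*}
|A^\pm(z)|\le K\min\{1,e^{\pm\pi\Re(z-z_0)}\}\,e^{\pi\xi^2/(2R)}.
\end{align*}
The functions $A$ and $A^\pm$ have period $2i$ and are real on $\R$. So they have expansions $\sum_{p\in\Z}\alpha_pe^{-\pi Rp^2/2}e^{\pi pz}$ with real coefficients $\alpha_p$ and $\alpha_p^\pm$, respectively. Computing the $p$-th coefficient on the line $\xi=Rp$ gives $\abs{\alpha_p}\le K$ and $|\alpha_p^\pm|\le K\min\{1,e^{\pm\pi(Rp-\Re z_0)}\}$.

For $\mu=R(p+iq)$ we have $\psi_\mu(z)=e^{-\pi R(p^2+q^2)/2}e^{\pi(p-iq)z}$. Multiplying by the expansion of $A(i-iz)$ therefore proves the claims, with $b_\mu=(-1)^q\alpha_p\alpha_q$ and $b_\mu^\pm=(-1)^q\alpha_p^\pm\alpha_q$.
\end{proof}

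\end{document}
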